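\documentclass[pre,aps,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Landscape Complexity of the Perceptron:\\ Bounding Structured Data by White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which data covariance makes the loss landscape of a spherical perceptron roughest. For a fixed number of centered Gaussian classes, whose covariances need not commute, we bound the mean number of critical points by a product of the mean numbers for decoupled white-noise models, of suitably chosen dimensions and variances. The same holds for local minima, and within windows of training and test loss. The bound holds at finite size and loses a factor polynomial in the size, in the condition numbers, and in a bound on the ratio of the curvature of the loss to its slope. For one class, and for critical points whose Lagrange multiplier is bounded away from zero, the condition number drops out. Multiples of projections then maximize the total count, up to such a factor and a slight widening of the window. The proof rests on an inequality, valid index by index, for the determinant of a sum of randomly rotated symmetric matrices.

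We then consider activations $\sigma$ for which $\sigma'$ is bounded and nonvanishing and $\sigma''/\sigma'$ is bounded. For one class, we find the supremum of the annealed complexity per sample over all sampling ratios and all covariance spectra bounded away from zero and infinity. It is the logarithm of the supremal Gaussian length of the linear images of the graph of $\sigma'$. For the sigmoid it equals $\log2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A perceptron trained on data $\xi_1,\dots,\xi_m\in\R^d$ descends a loss function such as
\begin{equation}\label{eq:L0}
L(w)=\frac1m\sum_{\mu=1}^m\sigma(w\T\xi_\mu),\qquad w\in\Sp^{d-1}.
\end{equation}
A basic measure of the roughness of this landscape is its annealed complexity, the exponential growth rate of the mean number of critical points. Tsironis and Moustakas \cite{TM} computed it, under a hypothesis on random determinants, for Gaussian data with a general covariance. They also treated a perceptron that discriminates between two classes with different covariances. Their answers are nested extremizations that involve the whole spectrum and, for two classes, the relative position of the eigenvectors.

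These formulas take the covariances as given. Here we let them vary and ask two questions. Which covariance gives the roughest landscape? Can the competition between two differently correlated classes produce more critical points than the classes would produce separately?

Under the regularity conditions of Section~\ref{sec:results}, one inequality addresses both. Correlated data are no rougher than white data of some variance and of the same or smaller dimension. Competing classes are no rougher than independent white perceptrons that divide the available dimensions among themselves. The passage to smaller dimensions is necessary: we give an example in which correlations increase the number of critical points exponentially. The inequality also reduces the maximization over covariances and dimensions to a problem about a plane curve, which we solve for the sigmoid.

\section{Related Works}\label{sec:literature}

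The Kac-Rice analysis of \eqref{eq:L0} for white data is due to Maillard, Ben Arous and Biroli \cite{MBB}. Asgari, Montanari and Saeed \cite{AMS,MS} proved asymptotic upper bounds for local minima without a determinant hypothesis. The general covariance allowed in \cite{MS} occurs in the unregularized case, where a linear change of variables removes it. No such change is available on the sphere. Scalar formulas for white data were derived at a physics level of rigor in \cite{MBoB,KD}. For stationary Gaussian fields, a linear anisotropy multiplies the mean count by a determinant \cite{Fyo,CS}, and the complexity of a Gaussian field in an anisotropic well is computed in \cite{BBM}. We know of no earlier comparison of perceptron landscapes across covariances. Multiples of projections are also extremal in a different Gaussian problem, that of the tails of quadratic forms \cite{SB}.

Our conditioning of the data follows \cite{MBB,TM}. The determinant inequality (Proposition~\ref{prop:kin}) appears to be new. For signed determinants it becomes an identity, the finite free convolution formula of Marcus, Spielman and Srivastava \cite{MSS}. The functions to which we apply it are those that \v{S}ver\'ak proved quasiconvex \cite{Sverak}. To integrate over the sphere we borrow an elimination argument of Grigoriev and Pasechnik \cite{GP}. The Gaussian length of a curve is the functional that underlies the entropy of Colding and Minicozzi \cite{CM}. For real $z$, the map $y\mapsto y+z\sigma'(y)$ below is the inverse of the proximal map that appears in \cite{MS}.

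\section{Main Results}\label{sec:results}

Let $d\ge2$. For $j=1,\dots,J$, let $X_j\in\R^{m_j\times d}$ be independent matrices with independent $N(0,\Sigma_j)$ rows, where $\Sigma_j\succ0$. For $F_j\in C^2(\R^{m_j})$ we consider
\begin{equation}\label{eq:L}
L(w)=\sum_{j=1}^JF_j(X_jw),\qquad w\in\Sp^{d-1}.
\end{equation}
The loss \eqref{eq:L0} has $J=1$. The discriminating perceptron of \cite{TM} has $J=2$, with $F_1(y)=m_1^{-1}\sum_\mu\sigma_1(y_\mu)$ and $F_2(y)=-m_2^{-1}\sum_\mu\sigma_2(y_\mu)$. We write
\[
\rho_j(w)=w\T\Sigma_jw,\qquad N=d+m_1+\dots+m_J\ge3 .
\]
The letter $C$ denotes constants that depend only on $J$ and may change from line to line. For $\bk\in\mathbb Z_{\ge0}^J$ we put $|\bk|=\sum_jk_j$ and $\bk!=\prod_jk_j!$. The index of a symmetric matrix is its number of negative eigenvalues.

\subsection{The Comparison with White Data}

Fix Borel sets $A_j\subset\R^{m_j}$ and intervals $[a_j,b_j]\subset(0,\infty)$, and put $b_j^+=(1+N^{-2})b_j$. Let $\mathcal N_\iota$ be the number of critical points of $L$ of index at most $\iota$ such that
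\[
X_jw\in A_j\quad\text{and}\quad\rho_j(w)\in[a_j,b_j]\qquad\text{for all }j .
\]
The sets $A_j$ can prescribe the training losses, and the $\rho_j$ determine the test losses. Local minima correspond to $\iota=0$, and all critical points to $\iota=d-1$.

The white model of class $j$ is the function $w\mapsto F_j(Xw)$ on $\Sp^k$, where $X\in\R^{m_j\times(k+1)}$ has independent $N(0,\rho)$ entries. Let $W_j(k,i,\rho)$ be its mean number of critical points of index at most $i$ with $Xw\in A_j$. Both points of $\Sp^0$ are regarded as critical, of index zero. We omit the index from the notation when all critical points are counted.

The hypotheses involve one parameter $\Lambda\ge1$.
\begin{itemize}
\item[(H1)] On $A_j$ we have $\nabla F_j\neq0$ and $\sqrt{b_j}\,\|\nabla^2F_j\|\le\Lambda|\nabla F_j|$.
\item[(H2)] Each $\Sigma_j$ has condition number at most $\Lambda^2$.
\item[(H2$'$)] $J=1$, and $\sqrt{b_1}\,|\nabla F_1(y)|\le\Lambda\,|y\T\nabla F_1(y)|$ on $A_1$.
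\end{itemize}
At a critical point, $y\T\nabla F_1(y)$ is the Lagrange multiplier of the spherical constraint.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)}, and either \textup{(H2)} or \textup{(H2$'$)}. Then for $0\le\iota\le d-1$,
\begin{equation}\label{eq:main}
\E\,\mathcal N_\iota\le(\Lambda N)^C\max_{|\bk|\le d-1,\ |\bi|=\iota}\ \prod_{j=1}^J\int_{a_j}^{b_j^+}W_j(k_j,i_j,\rho)\,\frac{d\rho}\rho .
\end{equation}
\end{theorem}

The covariances enter the right side at most through $\Lambda$. The prefactor does not affect the complexity when $\log(\Lambda N)=o(d)$. This allows power-law spectra and any number of outliers, and it requires no limiting spectral distribution. For $\iota=0$, minima are bounded by minima. Suppose, for instance, that the windows $[a_j,b_j]$ are fixed and that the white models have subexponentially many minima on average, uniformly over the $k$ and $\rho$ in \eqref{eq:main}. Then so does every correlated model with $\log(\Lambda N)=o(d)$.

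\subsection{The Roughest Covariance}

Under (H2$'$) the bound is uniform over all covariances, and it has a converse. We drop the class label.

\begin{corollary}\label{cor:proj}
Let $J=1$ and $a<b$, and let $A$ be an open set on which \textup{(H1)} and \textup{(H2$'$)} hold. Then
\begin{equation}\label{eq:twosided}
\max_{k<d}\,\sup_{a<\rho<b}W(k,\rho)\ \le\ \sup_{\Sigma\succ0}\E\,\mathcal N\ \le\ (\Lambda N)^C\log\frac{2b}a\ \max_{k<d}\,\sup_{a\le\rho\le b^+}W(k,\rho).
\end{equation}
The lower bound comes from covariances that tend to $\rho$ times a projection of rank $k+1$. If $y\T\nabla F(y)<0$ on $A$, the same inequalities hold for $\mathcal N_\iota$ and $W(k,\iota,\rho)$, for every $\iota$.
\end{corollary}

\subsection{The Largest Complexity per Sample}

Call $\sigma\in C^2(\R)$ \emph{admissible} if $\sigma'$ is bounded and nowhere zero, and $|\sigma''|\le K_\sigma|\sigma'|$ for some constant $K_\sigma$. The logistic sigmoid $s$, $\tanh$, $\arctan$ and the logistic loss are admissible. So are the functions $s^2$ and $(1-s)^2$ that arise in the discriminating perceptron. For $F(y)=c\sum_\mu\sigma(y_\mu)$ with $c\ne0$, hypothesis (H1) then holds on all of $\R^m$ once $\Lambda\ge K_\sigma\sqrt b$. Define
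\begin{equation}\label{eq:length}
\mathcal G(\rho,z)=\int_\R|1+z\sigma''(y)|\,e^{-|y+z\sigma'(y)|^2/2\rho}\frac{dy}{\sqrt{2\pi\rho}},\qquad
\lambda(\sigma)=\sup_{\rho>0,\ z\in\mathbb C}\mathcal G(\rho,z)\in[1,\infty].
\end{equation}
Thus $\mathcal G$ is the Gaussian length of the plane curve $y\mapsto(y+z\sigma'(y))/\sqrt\rho$, normalized so that a line through the origin has length one.

\begin{theorem}\label{thm:length}
\textup{(a)} Let $F_j(y)=c_j\sum_\mu\sigma_j(y_\mu)$ with $\sigma_j$ admissible and $c_j\ne0$, and let every $\Sigma_j$ have its spectrum in $[a,b]\subset(0,\infty)$. The mean total number of critical points of $L$ is at most
\[
C'N^C\prod_j\lambda(\sigma_j)^{m_j},
\]
where $C'$ depends only on $a$, $b$ and the $\sigma_j$.

\textup{(b)} Let $\sigma$ be admissible and $1<\lambda'<\lambda(\sigma)$. There are $\rho>0$ and dimensions $d=O(m)$ such that, for $\Sigma=\rho I$ and all large $m$, the loss \eqref{eq:L0} has at least $\lambda'^{\,m}$ critical points on average.

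\textup{(c)} If $\sigma$ is admissible, $\sigma'>0$, $y\sigma''(y)\le0$, and $\sigma'(y)\to0$ as $y\to\infty$, then $\lambda(\sigma)=2$.
\end{theorem}

Hence the supremum of the complexity per sample of \eqref{eq:L0}, over $d=O(m)$ and over spectra bounded away from $0$ and $\infty$, is $\log\lambda(\sigma)$. On such data a sigmoid or $\tanh$ perceptron has at most $2^{m+o(m)}$ critical points on average, and the base $2$ cannot be lowered.

\section{The Kac-Rice Formula for Several Correlated Classes}\label{sec:KR}

This section proves Theorem~\ref{thm:main}. Put $n=d-1$. For a symmetric matrix $H$, let $H_{(k)}$ be its upper left $k\times k$ block, and set
\[
\langle H\rangle_i=|\det H|\,\mathbf 1\{\ind H\le i\}.
\]
The empty matrix has determinant one. We write $\varphi_\Gamma$ for the density of $N(0,\Gamma)$, and $\varphi_\rho$ when $\Gamma=\rho I$. Derivatives of functions on spheres are Riemannian.

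Fix $w$ and identify $w^\perp$ with $\R^n$. In the splitting $\R w\oplus w^\perp$, write
\[
\Sigma_j=\begin{pmatrix}\rho_j&\sqrt{\rho_j}\,h_j\T\\ \sqrt{\rho_j}\,h_j&S_j+h_jh_j\T\end{pmatrix},\qquad\eta_j=S_j^{-1/2}h_j .
\]
Condition on $y_j=X_jw\in A_j$, and put $u_j=\nabla F_j(y_j)$, $D_j=\nabla^2F_j(y_j)$ and $\kappa_j=y_j\T u_j$. By Gaussian regression,
\[
X_j|_{w^\perp}=(Z_j+E_j)S_j^{1/2},\qquad E_j=\frac{y_j\eta_j\T}{\sqrt{\rho_j}}+\frac{u_j\gamma_j\T}{|u_j|}.
\]
Here $\gamma_j\sim N(0,I_n)$, the $n$ columns of $Z_j$ are standard Gaussian vectors in $u_j^\perp$, and all of these are independent.

With the $\kappa_j$ held fixed, introduce the deterministic function $V(w)=\frac12\sum_j\kappa_j\log\rho_j(w)$. It satisfies
\[
\nabla V=\sum_j\frac{\kappa_jh_j}{\sqrt{\rho_j}},\qquad\nabla^2V=\sum_j\frac{\kappa_j}{\rho_j}(S_j-h_jh_j\T)-\sum_j\kappa_jI .
\]
Since $\nabla L$ and $\nabla^2L$ are the restrictions to $w^\perp$ of $\sum_jX_j\T u_j$ and $\sum_j(X_j\T D_jX_j-\kappa_jI)$, we obtain
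\begin{equation}\label{eq:jets}
\nabla L=\nabla V+\sum_j|u_j|S_j^{1/2}\gamma_j,\qquad\nabla^2L=\nabla^2V+\sum_jR_j(M_j+\Pi_j)R_j ,
\end{equation}
where $R_j=(|u_j|S_j/\sqrt{\rho_j})^{1/2}$ and, omitting the class label,
\begin{equation}\label{eq:M}
M=M(\rho)=\frac{\sqrt\rho}{|u|}\Big(Z\T DZ-\frac\kappa\rho I\Big),\qquad
\Pi=\frac{\sqrt\rho}{|u|}\Big(E\T DZ+Z\T DE+E\T DE+\frac\kappa\rho\eta\eta\T\Big).
\end{equation}
Let $\Gamma=\sum_j|u_j|^2S_j$ and $Q=\nabla V\T\Gamma^{-1}\nabla V$, and let $\mathcal S$ be the set of $w$ with all $\rho_j(w)\in[a_j,b_j]$. The Kac-Rice formula \cite{AW} reads
\begin{equation}\label{eq:KR}
\E\,\mathcal N_\iota=\int_{\prod_jA_j}dy\int_{\mathcal S}dw\ \prod_j\varphi_{\rho_j(w)}(y_j)\ \varphi_\Gamma(\nabla V)\ \E\big[\langle\nabla^2L\rangle_\iota\,\big|\,y,\nabla L=0\big].
\end{equation}
It needs no further regularity. Indeed, where all $u_j\neq0$, \eqref{eq:jets} shows that the gradient is a submersion as a function of the data. Its zeros $(w,X)$ therefore form a $C^1$ manifold with the dimension of the data space. The area formula for the projection to $X$ and the coarea formula for the projection to $w$ give \eqref{eq:KR}. By Sard's theorem, the critical points counted are almost surely nondegenerate.

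In the white model $h=0$, $V$ is constant, and the conditioning forces $\gamma=0$. Hence
\begin{equation}\label{eq:white}
W_j(k,i,\rho)=\int_{A_j}\omega_j(k,i,\rho;y)\,dy,\qquad\omega_j(k,i,\rho;y)=v_k\,\varphi_\rho(y)\,\E\langle M_j(\rho)_{(k)}\rangle_i ,
\end{equation}
where $v_k=|\Sp^k|/(2\pi)^{k/2}$. From $v_0=2$, $v_1=\sqrt{2\pi}$ and $v_{k+2}=v_k/(k+1)$ we get
\begin{equation}\label{eq:vk}
2\le v_k\sqrt{k!}\le2\sqrt{k+1}.
\end{equation}

Hypotheses (H2) and (H2$'$) are used only through the bound
\begin{equation}\label{eq:eta}
|\eta_j|^2\le\Lambda^2(1+Q)\qquad(w\in\mathcal S).
\end{equation}
Under (H2) it follows from $S_j\succeq\lambda_{\min}(\Sigma_j)I$ and $|h_j|^2\le\lambda_{\max}(\Sigma_j)$. Under (H2$'$) it follows from $Q=\kappa^2|\eta|^2/(\rho|u|^2)$.

We also use two classical facts about a polynomial $f$ of degree at most $l$ on an interval $\mathcal I$:
\begin{equation}\label{eq:poly}
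\max_{\mathcal I}|f|\le(l+1)^2\avg_{\mathcal I}|f|,\qquad
|f(z)|\le e^2\max_{\mathcal I}|f|\quad\text{if }z\in\mathbb C,\ \operatorname{dist}(z,\mathcal I)\le|\mathcal I|/l^2 .
\end{equation}
The first follows by expanding $f$ in Legendre polynomials. The second follows from Taylor's formula and Markov's inequality $\max_{\mathcal I}|f'|\le2l^2|\mathcal I|^{-1}\max_{\mathcal I}|f|$.

\subsection{An Inequality for the Expected Determinant}

Let $[H]=|\det H|\,x^{\ind H}$, a polynomial in a formal variable $x$. Its coefficients are continuous in $H$. Inequalities between such polynomials are understood coefficient by coefficient. A random real symmetric matrix is called \emph{invariant} if its law is unchanged by orthogonal conjugation.

\begin{proposition}\label{prop:kin}
For independent invariant $n\times n$ matrices $B$ and $M$,
\begin{equation}\label{eq:kin}
\E[B+M]\le\sum_{k=0}^n\binom nk\,\E[B_{(n-k)}]\ \E[M_{(k)}].
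\end{equation}
\end{proposition}

\begin{proof}
Put $\beta_k=\E[B_{(n-k)}]\,\E[M_{(k)}]$. For $\alpha\in[0,\pi/2]^n$, let $c$ and $s$ be the diagonal matrices with entries $c_i=\cos\alpha_i$ and $s_i=\sin\alpha_i$. We prove by induction on $n$ that
\begin{equation}\label{eq:cube}
\E[cBc+sMs]\le\sum_{T\subset\{1,\dots,n\}}\beta_{|T|}\prod_{i\in T}s_i^2\prod_{i\notin T}c_i^2 .
\end{equation}
The center of the cube gives \eqref{eq:kin}, and the case $n=0$ is trivial. By conditioning on the spectra, and then by continuity, we may assume that $B$ and $M$ are uniformly rotated copies of fixed invertible matrices.

\emph{The boundary of the cube.} Suppose that $\alpha_1=0$. Almost surely $B_{11}\ne0$. Let $\tilde B$ be the Schur complement of $B_{11}$ in $B$, and let a prime denote deletion of the first row and column. Under Schur complementation determinants multiply and indices add, so
\[
[cBc+sMs]=[B_{11}]\,[c'\tilde Bc'+s'M's'],\qquad[B_{11}]\,[\tilde B_{(l)}]=[B_{(l+1)}].
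\]
Given $B_{11}$, the matrices $\tilde B$ and $M'$ are independent and invariant. The induction hypothesis thus gives \eqref{eq:cube} on this face. The other faces follow by permuting coordinates and exchanging $B$ with $M$.

\emph{A differential operator.} We reach the interior by a maximum principle. On functions of a symmetric matrix $Y$, let $\partial_{ab}$ be the derivative in the direction $(E_{ab}+E_{ba})/2$, where the $E_{ab}$ are the matrix units. Define
\[
\mathcal L=\sum_{a,b,p,q}(Y_{ab}Y_{pq}+Y_{ap}Y_{bq}+Y_{aq}Y_{bp})\,\partial_{ab}\partial_{pq}.
\]
For $Y\succ0$, Wick's formula gives
\begin{equation}\label{eq:wick}
\mathcal L\phi(Y)=\E\,\frac{d^2}{dt^2}\phi(Y+t\xi\xi\T)\Big|_{t=0},\qquad\xi\sim N(0,Y).
\end{equation}
Minors are affine along rank-one lines. Hence $\mathcal L$ annihilates $\det(B+Y)$ for fixed $B$, as well as the sums $e_k(Y)$ of the principal $k\times k$ minors. These identities are polynomial, so they hold for indefinite $Y$ too.

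For $S=gg\T\succ0$ put $\mathcal T\phi(S)=\E\,\phi(gMg\T)$. By invariance this does not depend on the choice of $g$. Therefore $\mathcal T$ commutes with all congruences $Y\mapsto gYg\T$. On smooth functions it then commutes with their generators $\mathcal D_{ab}=\sum_pY_{bp}\partial_{ap}$. With $\mathcal E=\sum_a\mathcal D_{aa}$, direct differentiation gives
\[
\sum_{a,b}\mathcal D_{ab}\mathcal D_{ba}=\sum Y_{ap}Y_{bq}\partial_{ab}\partial_{pq}+\frac{n+1}2\mathcal E,\qquad
\mathcal E^2=\sum Y_{ab}Y_{pq}\partial_{ab}\partial_{pq}+\mathcal E .
\]
So $\mathcal L=2\sum_{a,b}\mathcal D_{ab}\mathcal D_{ba}+\mathcal E^2-(n+2)\mathcal E$, and consequently $\mathcal L\mathcal T=\mathcal T\mathcal L$.

\emph{An approximate subsolution.} Let $f(H)$ be one fixed coefficient of $[H]$. Given $\epsilon>0$, choose a smooth $\psi$ with $\psi(0)=\psi'(0)=0$ such that $\psi''$ has compact support in $(0,\epsilon)$, has integral one, and satisfies $0\le t\psi''(t)\le\epsilon$. This is possible because $\int_0^\epsilon dt/t=\infty$. Then $|\psi(t)-t|\le\epsilon$ for $t\ge0$. The function $\phi_B(Y)=\psi(f(B+Y))$ is smooth, since it vanishes near the set where $B+Y$ is singular.

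Put $P(t)=\det(B+Y+tY)$ and $G=Y\adj(B+Y)$. At $t=0$ we have $P'=\tr G$ and $PP''=(\tr G)^2-\tr G^2$. Where $f(B+Y)>0$ it coincides locally with $\pm\det(B+Y)$, and so
\[
\mathcal L\phi_B=\psi''(|P|)\big((\tr G)^2+2\tr G^2\big)=\psi''(|P|)\big(3P'^2-2PP''\big)\ge-2\epsilon|P''| .
\]
Elsewhere $\mathcal L\phi_B=0$. Set $\Phi(S)=\E f(B+S^{1/2}MS^{1/2})$ and $\Phi_\epsilon=\E_B\mathcal T\phi_B$. Then $|\Phi_\epsilon-\Phi|\le\epsilon$, and $\mathcal L\Phi_\epsilon\ge-O(\epsilon)$ uniformly on compact subsets of the cone $S\succ0$.

\emph{The maximum principle.} Let $\beta_k$ now denote the coefficient that corresponds to $f$. For $\delta>0$ put
\[
U(S)=\Phi(S)-\sum_k\beta_ke_k(S)-\delta\det(I+S).
\]
If $S$ has eigenvalues $\tan^2\alpha_i$, then $U(S)/\det(I+S)+\delta$ is the left side of \eqref{eq:cube} minus its right side, in that coefficient. This difference is continuous on the cube and nonpositive on its boundary. Hence the open set $\Omega=\{U>0\}$ has compact closure in the cone, and $U=0$ on $\partial\Omega$.

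By \eqref{eq:wick}, $\mathcal L\tr S^2>0$ on the cone. So for some $K$ independent of $\epsilon$, the smooth function $U-\Phi+\Phi_\epsilon+K\epsilon\tr S^2$ has a strictly positive image under $\mathcal L$ on $\Omega$. By \eqref{eq:wick} it has no local maximum there, and its maximum over $\overline\Omega$ lies on $\partial\Omega$. Letting $\epsilon\to0$ gives $U\le0$ on $\Omega$. Thus $\Omega$ is empty for every $\delta>0$, which proves \eqref{eq:cube}.
\end{proof}

To treat several classes, let $\Xi_\bk$ be a $|\bk|\times n$ matrix with independent rows, $k_j$ of which have law $N(0,R_j^2)$. For a fixed symmetric $B$ define
\[
\Delta_\bk(B)=\E\left|\det\begin{pmatrix}B&\Xi_\bk\T\\ \Xi_\bk&0\end{pmatrix}\right| .
\]
This vanishes when $|\bk|>n$, which is the origin of the constraint on $\bk$ in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:split}
For fixed symmetric $B$ and independent invariant $M_1,\dots,M_J$,
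\[
\E\Big\langle B+\sum_jR_jM_jR_j\Big\rangle_\iota\le\sum_{|\bk|\le n}\frac{\Delta_\bk(B)}{\bk!}\sum_{|\bi|=\iota}\prod_j\E\langle(M_j)_{(k_j)}\rangle_{i_j}.
\]
\end{lemma}

\begin{proof}
For a $k\times n$ matrix $\Xi$ of rank $k$, put $[B;\Xi]=\det(\Xi\Xi\T)\,[B|_{\ker\Xi}]$. The bracket of $B$ bordered by $\Xi$ equals $x^k[B;\Xi]$. If $\Xi$ is standard Gaussian, then $\ker\Xi$ is uniformly distributed and independent of $\det(\Xi\Xi\T)$, whose mean is $n!/(n-k)!$. Rotating $B$ at random does not change $\E[B+M]$. So Proposition~\ref{prop:kin} gives the case $R=I$ of
\begin{equation}\label{eq:one}
\E[B+RMR]\le\sum_{k\le n}\frac1{k!}\,\E[M_{(k)}]\ \E[B;\Xi],
\end{equation}
where $\Xi$ has $k$ independent $N(0,R^2)$ rows. Congruence by $R$ gives the general case $R\succ0$.

Apply \eqref{eq:one} to $M_1$, with the other matrices held fixed. On $\ker\Xi$, the restriction of $R_2M_2R_2$ has the law of $R'(M_2)_{(n-k_1)}R'$, where $R'^2$ is the restriction of $R_2^2$. We can therefore apply \eqref{eq:one} again inside $\ker\Xi$, and so on. The Gram determinant of all the rows is the product of the Gram determinants of their successive projections. Hence
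\[
\E\Big[B+\sum_jR_jM_jR_j\Big]\le\sum_{|\bk|\le n}\frac{\E[B;\Xi_\bk]}{\bk!}\prod_j\E[(M_j)_{(k_j)}].
\]
Summing the coefficients of degree at most $\iota$ gives the lemma.
\end{proof}

\subsection{Removing the Low-Rank Terms}

The matrices $\Pi_j$ in \eqref{eq:jets} are correlated with the $M_j$ and can change the index. We dominate them by terms to which Lemma~\ref{lem:split} applies. Put $\Delta=\sum_{|\bk|\le n}\Delta_\bk(\nabla^2V)/\sqrt{\bk!}$ and
\[
\mathcal M_j(k,i)=\frac1{\sqrt{k!}}\sup_{0\le t\le1/N}\E\Big[\big(1+|y_j|^2/\rho_j+\|Z_j\|_F^2\big)^{8J+4}\,\langle(M_j+tI)_{(k)}\rangle_i\Big].
\]

\begin{lemma}\label{lem:det}
For $w\in\mathcal S$ and $y_j\in A_j$,
\[
\E\big[\langle\nabla^2L\rangle_\iota\,\big|\,y,\nabla L=0\big]\le(\Lambda N)^C(1+Q)^C\,\Delta\sum_{|\bk|\le n,\ |\bi|=\iota}\ \prod_j\mathcal M_j(k_j,i_j).
\]
\end{lemma}

\begin{proof}
Let $\delta=N^{-4}$, and put
\[
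K_j=\eta_j\eta_j\T+\gamma_j\gamma_j\T,\qquad\theta_j=3N^4\Lambda^2(1+\|Z_j\|_F^2)(1+|y_j|^2/\rho_j).
\]
Omitting the class label, we have $|Ev|^2\le(1+|y|^2/\rho)\,v\T Kv$. By (H1),
\[
|v\T\Pi v|\le\Lambda\big(2\|Z\|_F|v||Ev|+|Ev|^2\big)+\frac{|y|}{\sqrt\rho}\,v\T Kv\le\delta|v|^2+\theta\,v\T Kv .
\]
Write $H=\nabla^2L$, and define
\[
B=\nabla^2V+\sum_j\theta_jR_jK_jR_j,\qquad H_t=B+\sum_jR_j(M_j+tI)R_j,\qquad\hat S=\sum_jR_j^2 .
\]
For $t\in\mathcal I=[\delta,1/N]$ we have $H\preceq H_t$, and hence $\ind H_t\le\ind H$.

The quadratic form $\theta_jK_j-\Pi_j$ vanishes on $\{\eta_j,\gamma_j\}^\perp$, so its rank is at most four. Thus $\hat S^{-1/2}(H_0-H)\hat S^{-1/2}$ has rank at most $4J$ and norm at most $\Theta=\prod_j(1+2\theta_j\tr K_j)$. The inverse of $\hat S^{-1/2}H_0\hat S^{-1/2}+\mathrm i\delta I$ has norm at most $1/\delta$. Therefore
\[
|\det H|\le|\det(H+\mathrm i\delta\hat S)|\le(1+\Theta/\delta)^{4J}\,|\det H_{\mathrm i\delta}| .
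\]
The point $\mathrm i\delta$ is within $|\mathcal I|/N^2$ of $\mathcal I$. Applying \eqref{eq:poly} to $t\mapsto\det H_t$ gives
\begin{equation}\label{eq:dom}
\langle H\rangle_\iota\le N^C\Theta^{4J}\avg_{t\in\mathcal I}\,\langle H_t\rangle_\iota .
\end{equation}

The condition $\nabla L=0$ involves only $\gamma=(\gamma_j)$. We may therefore replace each $Z_j$ on the right of \eqref{eq:dom} by $Z_jO_j$, with independent Haar orthogonal $O_j$. This fixes $\Theta$ and $B$ and conjugates the $M_j$, so Lemma~\ref{lem:split} bounds the average over the $O_j$.

It remains to remove the $K_j$ from $\Delta_\bk(B)$. Adding $\theta R_jvv\T R_j$ to the upper left block changes the bordered determinant by $-\theta\,\mathfrak q(v)$. Here the quadratic form $\mathfrak q(v)$ is the determinant with the additional border row $v\T R_j$. For independent standard normals $g,g'$ and any $r\in\R$, we have $\E|g^2-r|\ge\frac12\E|g^2-g'^2|=2/\pi$. Diagonalizing $\mathfrak q$ therefore gives $|\mathfrak q(v)|\le2|v|^2\,\E|\mathfrak q(\xi)|$ for $\xi\sim N(0,I_n)$. So, for every symmetric $B'$ and with $\mathbf e_j$ the $j$th unit vector,
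\[
\Delta_\bk(B'+\theta R_jvv\T R_j)\le\Delta_\bk(B')+2\theta|v|^2\Delta_{\bk+\mathbf e_j}(B').
\]
Using this $2J$ times yields $\Delta_\bk(B)/\sqrt{\bk!}\le N^C\Theta^2\Delta$.

Finally, \eqref{eq:eta} gives
\[
\Theta\le(\Lambda N)^C(1+Q+|\gamma|^2)^J\prod_j\big(1+|y_j|^2/\rho_j+\|Z_j\|_F^2\big)^2 .
\]
The condition $\nabla L=0$ confines $\gamma$ to an affine subspace at distance $\sqrt Q$ from the origin. Hence $|\gamma|^2-Q$ is a chi-square variable with $(J-1)n$ degrees of freedom, independent of the $Z_j$. Taking expectations over $\gamma$ and the independent $Z_j$ finishes the proof.
\end{proof}

\subsection{Integration over the Sphere}

Apart from the values $\rho_j$, the covariances now appear only in $Q$, $\varphi_\Gamma(\nabla V)$ and $\Delta$. We bound the integral of these factors by the Kac-Rice integral of an auxiliary landscape that has few critical points.

\begin{lemma}\label{lem:sphere}
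For $y_j\in A_j$ and any exponent $C_0$ depending only on $J$,
\[
\int_{\mathcal S}(1+Q)^{C_0}\,\varphi_\Gamma(\nabla V)\,\Delta\ dw\le(\Lambda N)^C .
\]
\end{lemma}

\begin{proof}
Fix $\bk$ with $|\bk|\le n$, and put $\epsilon=1/N$ and $c_j=(1+\epsilon)|u_j|$. Let $Y_j$ be independent matrices with $k_j+1$ independent $N(0,\Sigma_j)$ rows. Consider
\[
\tilde L(w,\zeta)=V(w)+\sum_jc_j\,\zeta_j\T Y_jw\qquad\text{on }\ \Sp^{d-1}\times\prod_j\Sp^{k_j}\subset\R^p,
\]
where $p=d+|\bk|+J$. Let $\tilde{\mathcal N}$ be its number of nondegenerate critical points.

\emph{A deterministic bound.} We follow the elimination method of \cite{GP}. With $v=(w,\zeta)$, the critical point equations are the sphere constraints together with
\[
\mathsf B(t)v=0,\qquad t_j\rho_j(w)=\kappa_j\quad(1\le j\le J).
\]
Here $t\in\R^{2J+1}$ consists of $t_1,\dots,t_J$ and the $J+1$ Lagrange multipliers, and the symmetric matrix $\mathsf B(t)$ is affine in $t$. On the critical set, $t$ is a continuous function of $v$. The Hessian is the restriction, to a subspace of codimension $J+1$, of $\mathsf B(t)$ plus a matrix of rank at most $J$. At a nondegenerate critical point $\mathsf B(t)$ thus has rank at least $p-2J-1$. Being symmetric, it has an invertible principal block $\mathsf B_{11}$ of at least that size.

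There are at most $(p+1)^{2J+1}$ possible positions for this block. For each one, add a variable $s$ with $s\det\mathsf B_{11}=1$, and substitute $v_1=-s\adj(\mathsf B_{11})\mathsf B_{12}v_2$. The nondegenerate critical points at which the block is invertible become isolated solutions of a polynomial system of degree at most $Cp$ in the variables $(t,v_2,s)$, of which there are at most $4J+3$. By Milnor's theorem \cite{Milnor}, equations of degree at most $l$ in $\R^r$ define a set with at most $l(2l-1)^{r-1}$ connected components. Hence $\tilde{\mathcal N}\le N^C$ for every value of the $Y_j$.

\emph{The Kac-Rice integral.} At a fixed point $(w,\zeta)$, let $\tau_j=\zeta_j\T Y_jw/\sqrt{\rho_j}\sim N(0,1)$. Given $\tau$, the $w$-gradient has law $N(\nabla V+\sum_jc_j\tau_jh_j,\,(1+\epsilon)^2\Gamma)$. Both $\tau$ and this gradient depend only on the rows $\zeta_j\T Y_j$. The remaining $k_j$ rows of $Y_j$ determine the $\zeta_j$-gradient, which has law $N(0,c_j^2\rho_jI_{k_j})$. Given that it vanishes, the mixed block of the Hessian has independent $N(0,c_j^2S_j)$ rows. The diagonal blocks are $\nabla^2V-\sum_jc_j\sqrt{\rho_j}\tau_jI_n$ and $-c_j\sqrt{\rho_j}\tau_jI_{k_j}$. Calling this conditional Hessian $\mathcal H(\tau)$, we have
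\begin{equation}\label{eq:ref}
\E\tilde{\mathcal N}=\int dw\,\prod_j\frac{v_{k_j}}{(c_j\sqrt{\rho_j})^{k_j}}\ \E_\tau\Big[\varphi_{(1+\epsilon)^2\Gamma}\Big(\nabla V+\sum_jc_j\tau_jh_j\Big)\,\E|\det\mathcal H(\tau)|\Big].
\end{equation}
Restrict to $w\in\mathcal S$ and to the cube $|\tau_j|\le\tau_0=(N\Lambda^2(1+Q))^{-1/2}$, on which the density of $\tau$ is at least $(2\pi e)^{-J/2}$. The determinant has degree at most $2N$ in each $\tau_j$. By the first inequality of \eqref{eq:poly} in each variable,
\[
N^C\avg_{\text{cube}}\E|\det\mathcal H(\tau)|\ge\E|\det\mathcal H(0)|=\Delta_\bk(\nabla^2V)\prod_j\Big(\frac{c_j^2\sqrt{\rho_j}}{|u_j|}\Big)^{k_j}\ge\Delta_\bk(\nabla^2V)\prod_j(c_j\sqrt{\rho_j})^{k_j}.
\]
Since $\Gamma\succeq|u_j|^2S_j$, \eqref{eq:eta} gives $|\Gamma^{-1/2}\sum_jc_j\tau_jh_j|\le(1+\epsilon)J\sqrt\epsilon$ on the cube. Using $(r+r')^2\le(1+\epsilon)r^2+(1+1/\epsilon)r'^2$, we get
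\[
(1+\epsilon)^{-2}\Big|\Gamma^{-1/2}\Big(\nabla V+\sum_jc_j\tau_jh_j\Big)\Big|^2\le\frac Q{1+\epsilon}+2J^2 .
\]
So the Gaussian density in \eqref{eq:ref} is at least $e^{-1-J^2}e^{Q/4N}\varphi_\Gamma(\nabla V)$. With \eqref{eq:vk} and $\tilde{\mathcal N}\le N^C$, these estimates give
\[
\int_{\mathcal S}(1+Q)^{-J/2}e^{Q/4N}\,\varphi_\Gamma(\nabla V)\,\frac{\Delta_\bk(\nabla^2V)}{\sqrt{\bk!}}\,dw\le(\Lambda N)^C .
\]
Now use $(1+Q)^{C_0+J/2}\le N^Ce^{Q/4N}$ and sum over $\bk$.
\end{proof}

\subsection{Integration over the Preactivations}

The last step identifies $\mathcal M_j$ with white models of slightly larger variance.

\begin{lemma}\label{lem:data}
For $\rho_j\in[a_j,b_j]$ and $k\le n$,
\[
\varphi_{\rho_j}(y_j)\,\mathcal M_j(k,i)\le N^C\sum_{l\le k}\int_{a_j}^{b_j^+}\omega_j(l,i,\rho';y_j)\,\frac{d\rho'}{\rho'} .
\]
\end{lemma}

\begin{proof}
Omit the class label. Let $\epsilon\in[N^{-2}/2,N^{-2}]$ and $\rho'=(1+\epsilon)\rho$. In any dimension up to $N^2$,
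\[
(1+|v|^2)^{8J+4}\varphi_1(v)\le N^C\varphi_{1+\epsilon}(v).
\]
Apply this to $v=(y/\sqrt\rho,Z)$. By \eqref{eq:M}, replacing $Z$ by $\sqrt{1+\epsilon}\,Z$ turns $M(\rho)$ into $\sqrt{1+\epsilon}\,M(\rho')$. Hence
\[
\varphi_\rho(y)\,\mathcal M(k,i)\le\frac{N^C\varphi_{\rho'}(y)}{\sqrt{k!}}\sup_{0\le t\le1/N}\E\big\langle tI+\sqrt{1+\epsilon}\,M(\rho')_{(k)}\big\rangle_i .
\]
By Proposition~\ref{prop:kin} with $B=tI$, the expectation is at most $\sum_{l\le k}\binom klt^{k-l}(1+\epsilon)^{l/2}\,\E\langle M(\rho')_{(l)}\rangle_i$. Here $\binom klt^{k-l}\le1$, $(1+\epsilon)^{l/2}\le2$, and $2/\sqrt{k!}\le v_l$. Thus the left side is at most $N^C\sum_{l\le k}\omega(l,i,\rho';y)$. Averaging over $\epsilon$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Lemma~\ref{lem:det} into \eqref{eq:KR} and apply Lemma~\ref{lem:data} to each class. The right side of Lemma~\ref{lem:data} does not depend on $w$, so Lemma~\ref{lem:sphere} bounds the integral over $w$. The integral over $y$ then factorizes over the classes and is evaluated by \eqref{eq:white}. The remaining sums have at most $N^C$ terms.
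\end{proof}

\section{Covariances Close to a Projection}\label{sec:proj}

We prove Corollary~\ref{cor:proj}. The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix $k<d$ and $\rho\in(a,b)$. Put $\Sigma_\epsilon=\rho I_{k+1}\oplus\epsilon I_{d-k-1}$ and $X=Z\Sigma_\epsilon^{1/2}$, with one standard Gaussian matrix $Z$ for all $\epsilon$. As $\epsilon\to0$, the loss converges in $C^2(\Sp^{d-1})$ to a function $L_0$ whose restriction to $\Sp^k\times\{0\}$ is the white model.

Let $w$ be a critical point of the white model with preactivations $y\in A$ and Hessian $H$. Then $(w,0)$ is a critical point of $L_0$, with Hessian $H\oplus(-\kappa I)$, where $\kappa=y\T\nabla F(y)\ne0$. It is almost surely nondegenerate, so it persists for small $\epsilon$. Since $A$ and $(a,b)$ are open, the perturbed point is counted by $\mathcal N$. If $\kappa<0$, its index is that of $H$. Fatou's lemma now gives the lower bounds. \qed

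\section{White Data and Gaussian Length}\label{sec:length}

We prove Theorem~\ref{thm:length}. In this section $C'$ may depend on $a$, $b$ and the activations.

\subsection{The Second Moment of the Determinant}

\begin{lemma}\label{lem:second}
Let $M=cI_k+\sum_\mu\delta_\mu g_\mu g_\mu\T$ be a finite sum, with real $c,\delta_\mu$ and independent $g_\mu\sim N(0,I_k)$. Write
$p(s)=e^{cs}\prod_\mu(1+\delta_\mu s)=\sum_{l\ge0}p_ls^l/\sqrt{l!}$. Then
\[
|p_k|\le\frac{\E|\det M|}{\sqrt{k!}}\le2(k+1)\max_{|l-k|\le2}|p_l| .
\]
\end{lemma}

\begin{proof}
For symmetric $B$, let $P(x)=\det(B+xI)$ and $G_x=(B+xI)^{-1}$. Adding $\delta gg\T$ to $B$ multiplies $P(x)$ by $1+\delta g\T G_xg$. On average this applies the operator $1+\delta\partial_x$ to $P$. Hence $\E\det M=p(\partial_x)x^k|_{x=0}=\sqrt{k!}\,p_k$, which gives the lower bound.

The covariance of $g\T G_xg$ and $g\T G_{x'}g$ is $2\tr G_xG_{x'}=-2(\tr G_x-\tr G_{x'})/(x-x')$. So the same step acts on the mean of $P(x)P(x')$ by
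\[
T_\delta=(1+\delta\partial_x)(1+\delta\partial_{x'})-2\delta^2\,\frac{\partial_x-\partial_{x'}}{x-x'}
=\Big(1+\frac\delta2\partial_r\Big)^2-\frac{\delta^2}4\Big(\partial_t^2+\frac4t\partial_t\Big),
\]
where $x=r+t$ and $x'=r-t$, and all polynomials are even in $t$. The last bracket is the radial Laplacian in five dimensions, and we use its classical reduction to one dimension. Let $\mathcal A=(\vartheta+1)(\vartheta+3)/3$ with $\vartheta=t\partial_t$. On monomials one checks that $\mathcal A(\partial_t^2+4t^{-1}\partial_t)=\partial_t^2\mathcal A$. Therefore $\mathcal AT_\delta=(1+\delta\partial_x)(1+\delta\partial_{x'})\mathcal A$. Since $\mathcal A$ preserves values at $t=0$,
\[
\E(\det M)^2=p(\partial_x)\,p(\partial_{x'})\,\mathcal A(xx')^k\big|_{x=x'=0}.
\]
Put $\chi_{l,l'}=x^lx'^{l'}/\sqrt{l!\,l'!}$ for $l+l'=2k$. From $\vartheta=\frac12(x-x')(\partial_x-\partial_{x'})$ we get
\[
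\vartheta\chi_{l,l'}=k\chi_{l,l'}-\tfrac12\sqrt{(l+1)l'}\,\chi_{l+1,l'-1}-\tfrac12\sqrt{l(l'+1)}\,\chi_{l-1,l'+1}.
\]
The absolute values of these coefficients sum to at most $2k+\frac12$. Moreover $p(\partial_x)p(\partial_{x'})\chi_{l,l'}$ equals $p_lp_{l'}$ at the origin. Hence
\[
\E(\det M)^2\le\tfrac13(2k+\tfrac32)(2k+\tfrac72)\,k!\max_{|l-k|\le2}p_l^2 ,
\]
and the upper bound follows from the Cauchy-Schwarz inequality.
\end{proof}

Take $F(y)=\sum_{\mu\le m}\sigma(y_\mu)$ and $A=\R^m$; a nonzero constant factor does not change the critical points. Diagonalizing the restriction of $D$ to $u^\perp$ puts $M(\rho)_{(k)}$ in the form of Lemma~\ref{lem:second}. With $s=z|u|/\sqrt\rho$,
\[
p(s)=e^{-z\kappa/\rho}\det\big((I+zD)|_{u^\perp}\big).
\]
The determinant is $u\T\adj(I+zD)u/|u|^2$. Completing the square in the exponent, we obtain
\begin{equation}\label{eq:square}
\varphi_\rho(y)\,|p(s)|\,e^{-|s|^2/2}=\prod_\mu\frac{e^{-|y_\mu+z\sigma'(y_\mu)|^2/2\rho}}{\sqrt{2\pi\rho}}\ \Big|\sum_\mu\frac{u_\mu^2}{|u|^2}\prod_{\nu\ne\mu}\big(1+z\sigma''(y_\nu)\big)\Big| .
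\end{equation}

\subsection{The Upper Bound}

We show that for $k+m<N$ and $\rho\in[a,2b]$,
\begin{equation}\label{eq:whiteup}
W(k,\rho)\le C'N^C\max\Big\{1,\ \sup\Big\{\mathcal G(\rho,z):\ |z|^2\ge\frac{\rho(k-1)}{m\|\sigma'\|_\infty^2}\Big\}\Big\}^m .
\end{equation}
Part (a) then follows from Theorem~\ref{thm:main}, with $A_j=\R^{m_j}$ and $\Lambda=\max_j\{\sqrt{b/a},K_{\sigma_j}\sqrt b\}$.

By \eqref{eq:white}, \eqref{eq:vk} and Lemma~\ref{lem:second}, it suffices to bound $\int\varphi_\rho(y)|p_l|\,dy$ for $|l-k|\le2$. On the circle $|s|=1$ we have $|p(s)|\le e^{|y|/\sqrt\rho}(1+K_\sigma\sqrt\rho)^m$. By Cauchy's estimate and the Cauchy-Schwarz inequality, the region $\|y\|_\infty>N^2$ contributes at most $\sqrt{N!}\,e^{C'N}e^{-N^4/8b}\le C'$.

On the cube $\|y\|_\infty\le N^2$, average Cauchy's formula over the circles with $l+1\le|s|^2\le l+2$. Since $l!\le(l+1)^{l+1}e^{-l}$, this gives
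\[
|p_l|\le N^C\int_{l+1\le|s|^2\le l+2}|p(s)|\,e^{-|s|^2/2}\,\frac{d^2s}{|s|^2}.
\]
The substitution $s=z|u|/\sqrt\rho$ preserves the measure $d^2s/|s|^2$. On the cube, $|\sigma'(0)|e^{-K_\sigma N^2}\le|u|\le\sqrt m\,\|\sigma'\|_\infty$. So $z$ stays in an annulus that does not depend on $y$, has measure at most $C'N^2$, and satisfies the constraint in \eqref{eq:whiteup}. For each fixed $z$, the integral of \eqref{eq:square} over the cube is at most $2mN^2(2\pi\rho)^{-1/2}\mathcal G(\rho,z)^{m-1}$. Integrating over $z$ proves \eqref{eq:whiteup}.

\subsection{The Lower Bound}

Choose $\rho$ and $z$ with $\mathcal G(\rho,z)>\lambda'$. By continuity we may assume $\Im z\ne0$. Since $\Im\frac z{1+zr}=\frac{\Im z}{|1+zr|^2}$ for real $r$,
\[
\Big|\sum_\mu\frac{u_\mu^2}{|u|^2}\,\frac1{1+z\sigma''(y_\mu)}\Big|\ge c_0:=\frac{|\Im z|}{|z|\,(1+|z|\|\sigma''\|_\infty)^2}>0 .
\]
Hence the integral of \eqref{eq:square} over $y$ is at least $c_0\,\mathcal G(\rho,z)^m$.

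On the other hand, $|s|^ke^{-|s|^2/2}\le\sqrt{k!}$. Bounding the tail of the series by Cauchy's estimate gives, for every $k_0$,
\[
|p(s)|\,e^{-|s|^2/2}\le\sum_{k\le k_0}|p_k|+2^{-k_0}\max_{|s'|=2|s|}|p(s')| .
\]
The maximum is at most $e^{2|z||\kappa|/\rho}(1+2|z|\|\sigma''\|_\infty)^m$, and $|\kappa|\le\|\sigma'\|_\infty\sum_\mu|y_\mu|$. Its mean under $\varphi_\rho$ is therefore at most $2^{k_0}$ for some $k_0=O(m)$. By \eqref{eq:white}, \eqref{eq:vk} and Lemma~\ref{lem:second}, $W(k,\rho)\ge\int\varphi_\rho|p_k|\,dy$. Consequently
\[
\sum_{k\le k_0}W(k,\rho)\ge c_0\,\mathcal G(\rho,z)^m-1 .
\]
For large $m$ some term exceeds $\lambda'^{\,m}$, which proves part (b).

\subsection{Two Examples}

\emph{Sigmoids.} We prove part (c). On each half-line, the function $r=|y|-|z|\sigma'(y)$ increases with $|y|$, with derivative $1+|z||\sigma''|\ge|1+z\sigma''|$. Moreover $|y+z\sigma'|\ge|r|$. Changing variables to $r$ shows that each half-line contributes at most $1$ to \eqref{eq:length}. Hence $\lambda(\sigma)\le2$.

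For real $z$, $\mathcal G(\rho,z)$ is the mean number of solutions $y$ of $y+z\sigma'(y)=\sqrt\rho\,g$, where $g\sim N(0,1)$. There is always at least one. Take $z=t\sqrt\rho$ with $t>0$, and suppose that $0<g<t\sigma'(0)$. The left side exceeds $\sqrt\rho\,g$ at $y=0$. For large $\rho$, it is below $\sqrt\rho\,g$ at $y=\sqrt\rho\,g/2$. There are then at least three solutions. Fatou's lemma gives $\lambda(\sigma)\ge1+2\,\mathbb P(0<g<t\sigma'(0))$, which tends to $2$ as $t\to\infty$. This completes the proof of Theorem~\ref{thm:length}.

\emph{Correlations can increase the complexity.} Let $\sigma'(y)=1+(1-y^2)_+^2$, which is admissible, and fix $a<\rho_0<b$. For large real $z$ the map $y+z\sigma'(y)$ is onto and not monotone, so $\mathcal G(\rho_0,z)>1$. The proof of part (b) gives $c>0$ and $k=O(m)$ with $W(k,\rho_0)\ge2e^{2cm}$ for large $m$.

The region $|y|\ge1$ contributes at most $1$ to $\mathcal G(\rho,z)$. The contribution of $|y|\le1$ tends to zero as $|z|\to\infty$, uniformly for $\rho\in[a,b]$. By \eqref{eq:whiteup}, if $d/m$ is a large enough constant, then $d>k$ and $W(d-1,\rho)\le e^{cm}$ for all $\rho\in[a,b]$ and all large $m$.

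Since $\kappa\ne0$ for almost every $y$, the argument of Section~\ref{sec:proj} gives a covariance $\Sigma\succ0$ in dimension $d$ with at least $e^{2cm}$ critical points on average, all with $\rho(w)\in[a,b]$. This is exponentially more than white data of the same dimension produce at any variance in $[a,b]$.

\section{Conclusion - Discussion}\label{sec:conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, structure in Gaussian data cannot raise the annealed complexity beyond what is achieved by changing the variance of the preactivations and reducing the dimension. The same holds for local minima, and within any window of training and test loss. Upper bounds for white data therefore carry over to correlated data and to discrimination problems, provided that they are uniform over the smaller dimensions and over the variances involved.

The product in \eqref{eq:main} has a simple meaning. Take $F_j(y)=\sum_\mu y_\mu^4$, and let the $\Sigma_j$ be complementary orthogonal projections. Then $L=\sum_j|w_j|^4\ell_j(w_j/|w_j|)$, where the $\ell_j$ are independent white models. Every choice of one critical point of each $\ell_j$, with positive values, gives a critical point of $L$ with $|w_j|^2\propto1/\ell_j$, and the indices add. So classes that occupy orthogonal subspaces multiply their counts. These covariances are singular, however, and we have not proved a matching lower bound for $J\ge2$ under (H2).

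All our results concern mean counts, and we have not tried to optimize the exponent $C$. The planted model of \cite{TM}, whose labels depend on the inputs, is not covered. It would be interesting to extend the comparison to that model, and to learn whether it holds for the typical number of critical points.

\end{document}
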